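\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{A Two-Term Ergodic Formula for Counting Eigenvalues\\ and Singular Values of Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ergodic (Szeg\H o) formula for Toeplitz matrices when the test function is the indicator of an interval. For every real symbol $f\in L^2$, every size $n$ and every level $\lambda$ with $\log|f-\lambda|\in L^1$, we give an explicit second term for the number of eigenvalues below $\lambda$. The remainder is at most an absolute constant times a quantity measuring how often $f$ crosses $\lambda$ at resolution $1/n$. For real symbols of bounded variation and Lipschitz test functions, we deduce a two-term trace formula whose remainder is controlled by the total variation, uniformly in $n$. For complex piecewise $C^2$ symbols, we determine the number of singular values below almost every level up to a bounded error.
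\end{abstract}

\section{Introduction}

We identify functions on $\T=\R/2\pi\mathbb Z$ with periodic functions on $\R$. The normalised Lebesgue measure on $\T$ is $m$, the norm of $L^p=L^p(m)$ is $\|\cdot\|_p$, and $f_k$ is the $k$-th Fourier coefficient of $f$. The Toeplitz matrix generated by the symbol $f$ is $T_n(f)=[f_{j-k}]_{j,k=0}^{n-1}$. Eigenvalues and singular values are written $\lambda_j$ and $\sigma_j$.

For real $f$, Szeg\H o's theorem \cite{GS} is the \emph{ergodic formula}
\begin{equation}\label{eq:erg}
\sum_{j=1}^nF(\lambda_j(T_n(f)))=n\int F(f)\,dm+o(n),\qquad F\in C_c(\R).
\end{equation}
The Avram--Parter theorem \cite{Avram,Parter} is its analogue for the singular values and $|f|$. For smooth test functions the next term is classical. It is a constant when $f$ is bounded and $\sum|k||f_k|^2<\infty$ \cite{W82a,W89}, and a multiple of $\log n$ when $f$ is piecewise smooth with jumps \cite{W82b,Basor}. For the eigenvalues, both coefficients are built from Widom's function
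\begin{equation}\label{eq:U}
U_F(\alpha,\beta)=\int_0^1\frac{F((1-t)\alpha+t\beta)-(1-t)F(\alpha)-tF(\beta)}{t(1-t)}\,dt .
\end{equation}
Leschke, Sobolev and Spitzer \cite{LSS} obtained uniform versions for Wiener--Hopf operators with smooth multi-scale symbols and test functions with isolated H\"older singularities.

Barbarino \cite{Bar} turned the singular value theorem of \cite{W89} into an inequality valid for every $n$, for $C^3$ test functions. A bound for Lipschitz test functions and $C^k$ symbols is in \cite{MBGF}. The case left open at the end of \cite{Bar} is the indicator of an interval. For real symbols, it amounts to estimating
\[
N_n(f;\lambda)=\#\{j:\lambda_j(T_n(f))<\lambda\}.
\]
This function is well understood for special symbols. For trigonometric polynomials it differs from $n\,m\{f<\lambda\}$ by at most a multiple of the degree \cite{ZZTA}. For smooth unimodal symbols, and for the indicator of one arc, even the individual eigenvalues have known asymptotics \cite{DIK,BBGM}, and the method of \cite{DIK} applies in principle to a fixed number of Fisher--Hartwig singularities. In the continuous setting, Landau and Widom \cite{LW} found the logarithmic term for a fixed union of intervals, with an error of smaller order. Non-asymptotic bounds on the size of the transition region of such spectra are given in \cite{KRD,KL,GHM}.

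Our main result is a single two-term formula for $N_n$, valid for each $n$, with no smoothness or structure imposed on the symbol. Put $\Phi_n(x)=\sin^2(nx/2)/\sin^2(x/2)$.

\begin{definition}
Let $f\in L^2$ be real and let $\log|f-\lambda|\in L^1$. The \emph{boundary term} of $f$ at level $\lambda$ is
\[
\Xi_n(f;\lambda)=\iint_{f(x)<\lambda<f(y)}\log\frac{\lambda-f(x)}{f(y)-\lambda}\;\Phi_n(x-y)\,dm(x)\,dm(y).
\]
The \emph{crossing number at resolution $1/n$} is
\[
\kappa_n(f;\lambda)=n\int\log\Big(1+\frac{\delta_n^2}{(f-\lambda)^2}\Big)dm,\qquad\text{where}\quad
\delta_n(x)^2=\int_\R\big|f(x+\tfrac tn)-f(x)\big|^2e^{-\sqrt{|t|}}\,dt .
\]
\end{definition}

The condition on $\lambda$ holds for almost every $\lambda$, by Fubini's theorem, and it makes both quantities finite. To explain the name of $\kappa_n$, let $\lambda$ be a regular value of $f\in C^1$. Rescaling around each solution of $f=\lambda$ shows that $\kappa_n(f;\lambda)$ tends to an absolute constant times the number of solutions. A jump across $\lambda$ also contributes a bounded amount (Lemma \ref{lem:pw}).

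\begin{theorem}\label{th:1}
There is an absolute constant $C$ such that, for every real $f\in L^2$, every $n\ge1$ and every $\lambda\in\R$ with $\log|f-\lambda|\in L^1$,
\[
\big|N_n(f;\lambda)-n\,m\{f<\lambda\}-\Xi_n(f;\lambda)\big|\le C\,\kappa_n(f;\lambda).
\]
\end{theorem}

Since $C$ is absolute, $f$ and $\lambda$ may depend on $n$. The linear dependence on $\kappa_n$ cannot be improved (see the end of Section \ref{sec:count}). For smooth unimodal symbols, a counterpart of $\Xi_n$ is the phase in \cite[(1.18)]{DIK}.

Integrating in $\lambda$, we get a formula that treats smooth symbols, jumps, and all other symbols of bounded variation at once.

\begin{theorem}\label{th:2}
There is an absolute constant $C$ such that, for every real $f$ of bounded variation on $\T$, every Lipschitz function $F$ and every $n\ge1$,
\[
\Big|\sum_{j=1}^nF(\lambda_j(T_n(f)))-n\int F(f)\,dm-W_n(f;F)\Big|\le C\,\|F'\|_\infty\Var(f),
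\]
where $W_n(f;F)=\frac12\iint U_F(f(x),f(y))\,\Phi_n(x-y)\,dm(x)\,dm(y)$.
\end{theorem}

Two further consequences are a Landau--Widom formula whose remainder bound does not depend on the size of the matrix or on the position of the arcs, and an extension of the bounded error of \cite{ZZTA} to analytic symbols.

\begin{corollary}\label{cor:arcs}
Let $E$ be a union of $r$ arcs, $T=T_n(\mathbf 1_E)$ and $0<\lambda<1$. With an absolute constant $C$,
\[
\Big|N_n(\mathbf 1_E;\lambda)-n(1-m(E))-\Tr(T-T^2)\log\frac{\lambda}{1-\lambda}\Big|\le C\,r\log^3\frac1{\lambda(1-\lambda)} .
\]
\end{corollary}

\begin{corollary}\label{cor:an}
If $f:\T\to\R$ is real-analytic, then $\sup_{n,\lambda}|N_n(f;\lambda)-n\,m\{f<\lambda\}|<\infty$.
\end{corollary}

Finally we turn to singular values. We call $f:\T\to\mathbb C$ \emph{piecewise $C^2$} if there is a finite set $\Gamma$ such that $f$ extends to a $C^2$ function on the closure of each arc of $\T\setminus\Gamma$. For $\xi\in\Gamma$ let $z_\xi(t)=(1-t)f(\xi-)+tf(\xi+)$. A level $\lambda>0$ is \emph{regular} if $|f(\xi\pm)|\ne\lambda$ for $\xi\in\Gamma$, and all the zeros of $|f|^2-\lambda^2$ in $\T\setminus\Gamma$ and of $|z_\xi|^2-\lambda^2$ in $(0,1)$ are simple. By Sard's lemma, almost every $\lambda>0$ is regular.

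\begin{theorem}\label{th:3}
Let $f:\T\to\mathbb C$ be piecewise $C^2$, let $\lambda$ be a regular level, and let $F$ be the indicator of the disc $\{|z|<\lambda\}$. Then
\[
\#\{j:\sigma_j(T_n(f))<\lambda\}=n\,m\{|f|<\lambda\}+\frac{\log n}{2\pi^2}\sum_{\xi\in\Gamma}U_F(f(\xi-),f(\xi+))+O(1),
\]
where the bound on the remainder depends on $f$ and $\lambda$.
\end{theorem}

The coefficient has the form found in \cite{W82b,Basor}. The point of the theorem is the bounded remainder for a discontinuous test function. For example, Parter's matrix $[1/(j-k+\frac12)]$ from \cite{Parter} has the singular values of $T_n(f)$ with $f(x)=\pi e^{\ii x/2}$ on $(-\pi,\pi)$. It therefore has $\pi^{-2}\log\frac{\pi+\lambda}{\pi-\lambda}\,\log n+O(1)$ singular values below each $\lambda\in(0,\pi)$.

To prove Theorem \ref{th:1} we replace $\ii(f-\lambda)$ by a trigonometric polynomial $\eta+\ii g$. Here $g$ is a local average of $f-\lambda$, and the damping $\eta>0$ follows the local oscillation of $f$. The damping decouples the two ends of the matrix, which gives a non-asymptotic strong Szeg\H o theorem (Section \ref{sec:det}). The determinants with dampings $\eta$ and $2\eta$ then determine the inertia of $T_n(f-\lambda)$ with the required accuracy (Section \ref{sec:count}).

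\section{Known results}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and may change from line to line. For operators, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ are the operator, Hilbert--Schmidt and trace norms. We put $e_k(x)=e^{\ii kx}$ and $\mathcal P_n=\operatorname{span}\{e_0,\dots,e_{n-1}\}$, so that $T_n(f)$ is the matrix of the form $\int f|p|^2dm$ on $\mathcal P_n$.

\subsection{Cut-off functions}

By a \emph{cut-off} we mean a compactly supported real function $\theta$ in the Gevrey class of order $5/4$. There are cut-offs equal to $1$ on a given compact interval and supported in a given neighbourhood of it. Every cut-off, and also its derivative, has a representation
\begin{equation}\label{eq:gev}
\int_\R\rho(t)e^{\ii st}\,dt,\qquad |\rho(t)|\le C_\theta\, e^{-|t|^{3/4}};
\end{equation}
see \cite[Chapter 1]{Rod}. Squaring and normalising the function $\rho$ of an even cut-off supported in $[-\frac12,\frac12]$, we get a function $\phi$, fixed from now on, with
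\begin{equation}\label{eq:phi}
\phi\ge0,\qquad\int_\R\phi=1,\qquad \phi(t)+|\phi'(t)|\le Ce^{-|t|^{3/4}},\qquad \int_\R\phi(t)e^{\ii st}dt=0\quad\text{for }|s|>1 .
\end{equation}

\subsection{The Fej\'er form}

Since $\Phi_n=\sum_{|k|<n}(n-|k|)e_k$, the operator $\Lambda_nv=nv-\Phi_n*v$ multiplies $v_k$ by $\min(|k|,n)$. Hence
\begin{equation}\label{eq:Lam}
\|\Lambda_nv\|_\infty\le2n\|v\|_\infty,\qquad\|\Lambda_nv\|_2\le n\|v\|_2,\qquad\|\Lambda_nv\|_2\le\|v'\|_2 .
\end{equation}
For $u\in L^1$ and $v\in L^\infty$ we use the symmetric bilinear form
\begin{equation}\label{eq:form}
\langle u,v\rangle_n=\int u\,\Lambda_nv\,dm=\frac12\iint(u(x)-u(y))(v(x)-v(y))\,\Phi_n(x-y)\,dm(x)\,dm(y).
\end{equation}
It appears in the study of Toeplitz determinants in \cite{DJ,BD}. The double integral shows that
\begin{equation}\label{eq:Xi}
\Xi_n(f;\lambda)=-\tfrac12\big\langle\log|f-\lambda|,\ \sgn(f-\lambda)\big\rangle_n .
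\end{equation}

\subsection{Matrices and determinants}

Logarithms are always principal. If $A+A^H$ is positive definite, then $\Tr\log A$ is the sum of the logarithms of the eigenvalues of $A$, and it is continuous in $A$. All principal submatrices of such an $A$, and of $R=A^{-1}$, are invertible. For a splitting of the indices in two groups, the formulas of Schur and Jacobi read
\begin{equation}\label{eq:SJ}
R-\begin{bmatrix}A_{11}^{-1}&0\\0&0\end{bmatrix}=R\begin{bmatrix}0&0\\0&R_{22}^{-1}\end{bmatrix}R,\qquad\det R_{22}=\frac{\det A_{11}}{\det A}.
\end{equation}
The only limit theorem we need is the following.

\begin{theorem}[strong Szeg\H o theorem, {\cite[Chapter 5]{BoSi}}]\label{th:sz}
If $V:\T\to\mathbb C$ is $C^\infty$, then
\[
\lim_{k\to\infty}e^{-kV_0}\det T_k(e^V)=\exp\sum_{j\ge1}jV_jV_{-j}.
\]
\end{theorem}

\section{Determinant Estimation}\label{sec:det}

In the next lemma $\arg a$ may come arbitrarily close to $\pm\pi/2$, and the points where it does contribute little to the error.

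\begin{lemma}\label{lem:det}
There is an absolute constant $\varepsilon_0\in(0,1]$ with the following property. Let $a$ be a trigonometric polynomial of degree at most $n/5$ such that $\eta=\re a$ is positive and
\begin{equation}\label{eq:H}
\eta(x+\tfrac tn)\le e^{|t|^{2/3}}\eta(x),\qquad|a'(x)|\le\varepsilon_0\,n\,\eta(x)\qquad(x,t\in\R).
\end{equation}
Then, with $V=\log a$,
\[
\Big|\Tr\log T_n(a)-n\int V\,dm-\tfrac12\langle V,V\rangle_n\Big|\le C\,n\,\|\eta/a\|_2^2 .
\]
\end{lemma}

The proof combines the usual localisation of resolvents by commutators with the identity \eqref{eq:id}. The latter is a finite-dimensional relative of the Geronimo--Case--Borodin--Okounkov formula, which was derived from Jacobi's theorem in \cite{Bot}.

\begin{proof}
We work in $L^2$, let functions act by multiplication, and put $Q=n\|\eta/a\|_2^2$.

\emph{Step 1: commutators.} Fix a cut-off $\psi$ supported in $(0,1)$ and equal to $1$ on $[\frac15,\frac45]$. Fix also a function $\chi$, equal to $1$ on $(-\infty,\frac25]$ and to $0$ on $[\frac35,\infty)$, whose derivative is a cut-off. For $\theta\in\{\psi,\chi\}$ let $\theta_n$ be the operator $e_k\mapsto\theta(k/n)e_k$, and represent $\theta'$ as in \eqref{eq:gev}. Testing on exponentials in place of $a$ and $u$, we see that
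\[
([\theta_n,a]u)(x)=\int_\R\frac{\rho(t)}{\ii t}\big(a(x+\tfrac tn)-a(x)\big)u(x+\tfrac tn)\,dt .
\]
By \eqref{eq:H},
\[
|a(x+\tfrac tn)-a(x)|\le\varepsilon_0|t|e^{|t|^{2/3}}\eta(x)\le\varepsilon_0|t|e^{2|t|^{2/3}}\eta(x)^{1/2}\eta(x+\tfrac tn)^{1/2}.
\]
Thus $B_\theta=\eta^{-1/2}[a,\theta_n]\eta^{-1/2}$ acts as $u\mapsto\int k(x,t)u(x+\frac tn)\,dt$ with $|k(x,t)|\le C\varepsilon_0/(1+t^2)$. Its kernel with respect to $m$ is $2\pi n\sum_{j\in\mathbb Z}k(x,n(y-x+2\pi j))$. This kernel is bounded by $Cn$, and the integral of its modulus in either variable is at most $C\varepsilon_0$. So for every bounded function $b$,
\begin{equation}\label{eq:B}
\|B_\theta\|\le C\varepsilon_0,\qquad\|bB_\theta\|_{HS}^2\le Cn\|b\|_2^2 .
\end{equation}
The representation \eqref{eq:gev} of $\psi$ itself gives in the same way $\|\eta^{1/2}\psi_n\eta^{-1/2}\|\le C$.

\emph{Step 2: inverses.} Let $J$ be a finite interval of integers containing $J_0=\{0,\dots,n-1\}$. Let $P_J$ be the orthogonal projection onto $\operatorname{span}\{e_k:k\in J\}$, let $A_J$ be the compression of $a$ to this space, and put $R_J=A_J^{-1}P_J$. If $u=R_J\eta^{1/2}v$, then $\|\eta^{1/2}u\|_2^2=\re(au,u)=\re(v,\eta^{1/2}u)$. Therefore
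\[
\|\eta^{1/2}R_J\eta^{1/2}\|\le1 .
\]
Put $X=[a,\chi_n]$ and
\[
Z_J=\eta^{1/2}R_JX\eta^{-1/2}=\eta^{1/2}R_J\eta^{1/2}B_\chi .
\]
By \eqref{eq:B} we can fix $\varepsilon_0$ so that $\|Z_J\|\le\frac14$.

The entries $a_{j-k}(\chi(k/n)-\chi(j/n))$ of $X$ vanish unless $j,k\in[\frac n5,\frac{4n}5]$, so $X=\psi_nX=X\psi_n$. Also $R_Ja\psi_n=\psi_n$, which gives $R_J\psi_n=(\psi_n-R_J[a,\psi_n])a^{-1}$. It follows that
\[
Z_J=\big(\eta^{1/2}\psi_n\eta^{-1/2}-\eta^{1/2}R_J\eta^{1/2}B_\psi\big)\,\frac\eta a\,B_\chi ,
\]
and \eqref{eq:B} yields $\|Z_J\|_{HS}^2\le CQ$, whatever the length of $J$.

\emph{Step 3: an identity.} For $M\ge1$ let $J_-=\{-M,\dots,-1\}$ and $J_+=\{n,\dots,n+M-1\}$. Put $J_1=J_-\cup J_0$, $J_2=J_0\cup J_+$ and $J=J_1\cup J_2$. Write $R=R_J$, and let $R_{--},R_{-+},R_{+-},R_{++}$ be its blocks with indices in $J_\pm$. By \eqref{eq:SJ},
\[
R-R_{J_1}=RP_{J_+}R_{++}^{-1}P_{J_+}R,\qquad R-R_{J_2}=RP_{J_-}R_{--}^{-1}P_{J_-}R .
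\]
On the range of $P_J$ we have $X=[A_J,\chi_n]$, so $RXR=\chi_nR-R\chi_n$. Hence $(RXR)_{+-}=-R_{+-}$ and $(RXR)_{-+}=R_{-+}$. Put $D_k=\det T_k(a)$. Permuting the factors cyclically and then using Jacobi's formula, we obtain
\begin{align}
\det\big(I+(R-R_{J_1})X(R-R_{J_2})X\big)&=\det\big(I-R_{++}^{-1}R_{+-}R_{--}^{-1}R_{-+}\big)\nonumber\\
&=\frac{\det\begin{bmatrix}R_{--}&R_{-+}\\R_{+-}&R_{++}\end{bmatrix}}{\det R_{--}\det R_{++}}=\frac{D_nD_{n+2M}}{D_{n+M}^2}.\label{eq:id}
\end{align}
After conjugation by $\eta^{1/2}$, the left side is $\det(I+K)$, where $K=(Z_J-Z_{J_1})(Z_J-Z_{J_2})$ has finite rank. By Step 2, $\|K\|\le\frac14$ and $\|K\|_{tr}\le CQ$.

\emph{Step 4: logarithms.} For $\tau\ge0$ the symbol $a+\tau$ also satisfies \eqref{eq:H}. Let $K(\tau)$ be the corresponding operator, and put
\[
\ell_k(\tau)=\Tr\log T_k(a+\tau)-k\int\log(a+\tau)\,dm .
\]
The functions $\ell_n+\ell_{n+2M}-2\ell_{n+M}$ and $\Tr\log(I+K(\tau))$ are continuous in $\tau$, and they have the same exponential by \eqref{eq:id}. Both tend to $0$ as $\tau\to\infty$, the second because $R,R_{J_1},R_{J_2}\to0$. So they coincide, and
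\begin{equation}\label{eq:ell}
|\ell_n(0)+\ell_{n+2M}(0)-2\ell_{n+M}(0)|\le CQ .
\end{equation}
Let $S(\tau)$ be the series in Theorem \ref{th:sz} for the function $\log(a+\tau)$. It is continuous and vanishes at infinity. If $P$ is the projection onto $\mathcal P_k$, then
\[
\ell_k'(\tau)=\Tr\big[T_k(a+\tau)^{-1}\,Pa(I-P)\,(a+\tau)^{-1}P\big].
\]
Since $Pa(I-P)$ has rank at most $n$, we get $|\ell_k'(\tau)|\le n\|a\|_\infty(\tau+\min\eta)^{-2}$. Thus $(\ell_k)_k$ is precompact in $C[0,\infty]$. By Theorem \ref{th:sz}, every limit point is a continuous logarithm of $e^{S}$ vanishing at infinity, so $\ell_k\to S$. Letting $M\to\infty$ in \eqref{eq:ell} gives $|\ell_n(0)-S(0)|\le CQ$. Finally, $|V'|\le n\eta/|a|$, and so
\[
\big|S(0)-\tfrac12\langle V,V\rangle_n\big|\le\sum_{j>n}j|V_jV_{-j}|\le\frac{\|V'\|_2^2}n\le Q .\qedhere
\]
\end{proof}

\section{Counting Estimation}\label{sec:count}

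Here we prove Theorem \ref{th:1}. We first attach to a rough symbol a damped polynomial to which Lemma \ref{lem:det} applies.

\begin{lemma}\label{lem:reg}
Let $f\in L^2$ be real and nonconstant, and let $n\ge1$. There are real trigonometric polynomials $g$ and $\eta>0$, of degree at most $n/5$, such that
\begin{enumerate}
\item[(i)] $\eta(x+\frac tn)\le e^{|t|^{2/3}}\eta(x)$ for all $x,t$, and $|g'|+|\eta'|\le\varepsilon_0n\eta$;
\item[(ii)] $\int_0^1|f-g|^2(x+\frac tn)\,dt\le C\eta(x)^2$ for all $x$;
\item[(iii)] $-T_n(\eta)\le T_n(f-g)\le T_n(\eta)$;
\item[(iv)] $|f-g|+\eta\le C\delta_n$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
We shall choose absolute constants $\varepsilon\in(0,\frac15]$ and $H\ge1$, in this order. Put $d=\varepsilon n$ and
\[
\omega(x)=\min_{c\in\R}\Big(\int_\R|f(x+\tfrac td)-c|^2e^{-2|t|^{2/3}}dt\Big)^{1/2}>0,
\]
and let $c(x)$ be the minimiser. Since $|t|^{2/3}$ is subadditive, $\omega(x+\frac td)\le e^{|t|^{2/3}}\omega(x)$. Define
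\[
g(x)=\int_\R f(x+\tfrac td)\phi(t)\,dt,\qquad\eta(x)=H\int_\R\omega(x+\tfrac td)\phi(t)\,dt .
\]
By \eqref{eq:phi}, both have degree at most $d$. The function $\eta$ inherits the growth bound of $\omega$, which gives the first part of (i). Moreover $g'(x)=-d\int(f(x+\frac td)-c(x))\phi'(t)\,dt$. The growth bound and the Cauchy--Schwarz inequality now give
\[
C^{-1}H\omega\le\eta\le CH\omega,\qquad|\eta'|\le CHd\,\omega,\qquad|g-c|\le C\omega,\qquad|g'|\le Cd\,\omega,
\]
with $C$ independent of $\varepsilon$ and $H$. So $|g'|+|\eta'|\le C\varepsilon n\eta$, and we fix $\varepsilon$ so that (i) holds.

The same bounds give $|g(x+\frac tn)-c(x)|\le C(1+|t|e^{|t|^{2/3}})\omega(x)$. Also $e^{-|t|^{3/4}}\le Ce^{-2|\varepsilon t|^{2/3}}$. Subtracting $c(x)$ from both $f$ and $g$, we find
\begin{equation}\label{eq:loc}
\int_\R|f-g|^2(x+\tfrac tn)\,e^{-|t|^{3/4}}dt\le C\omega(x)^2\le CH^{-2}\eta(x)^2,
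\end{equation}
with $C$ independent of $H$. This contains (ii).

Let $p\in\mathcal P_n$. If $\rho$ represents a cut-off equal to $1$ on $[-1,1]$, then $p(x)=\int p(x-\frac tn)\rho(t)\,dt$. Hence $|p(x)|^2\le C\int|p(x-\frac tn)|^2e^{-|t|^{3/4}}dt$. By Fubini's theorem, Cauchy--Schwarz and \eqref{eq:loc},
\[
\int|f-g||p|^2dm\le C\int|p(x)|^2\int_\R|f-g|(x+\tfrac tn)e^{-|t|^{3/4}}dt\,dm(x)\le\frac CH\int\eta|p|^2dm .
\]
We fix $H$ so that (iii) holds.

Lastly, $\omega(x)^2$ and $|g(x)-f(x)|^2$ are both at most $C\int|f(x+\frac td)-f(x)|^2e^{-2|t|^{2/3}}dt$. This is at most $C\delta_n(x)^2$, because $e^{-2|\varepsilon t|^{2/3}}\le Ce^{-\sqrt{|t|}}$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Constant symbols are trivial, and we may assume $\lambda=0$. Write $N=N_n(f;0)$ and $\kappa=\kappa_n(f;0)$. Since $f\ne0$ almost everywhere, by \eqref{eq:Xi} we have to prove that
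\begin{equation}\label{eq:goal}
n-2N=n\int\sgn f\,dm+\langle\log|f|,\sgn f\rangle_n+O(\kappa).
\end{equation}
Take $g,\eta$ from Lemma \ref{lem:reg} and put
\[
a=\eta+\ii g,\qquad\tilde a=2\eta+\ii g,\qquad V=\log a,\qquad\tilde V=\log\tilde a,\qquad q=\eta/|a|,\qquad Q=n\|q\|_2^2 .
\]

\emph{Step 1: from two determinants to the inertia.} Lemma \ref{lem:det} applies to $a$ and to $\tilde a$, each time with error $O(Q)$. Since $\tilde V-V=\int_1^2\eta\,(s\eta+\ii g)^{-1}ds$, we have
\[
|\tilde V-V|\le q,\qquad\re(\tilde V-V)=\tfrac12\log(1+3q^2),\qquad|V'|\le nq,\qquad|\tilde V'|\le2nq .
\]
By \eqref{eq:Lam},
\begin{equation}\label{eq:VV}
|\langle\tilde V,\tilde V\rangle_n-\langle V,V\rangle_n|\le\|\tilde V-V\|_2\,\|\tilde V'+V'\|_2\le3Q .
\end{equation}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $T_n(\eta)^{-1/2}T_n(g)T_n(\eta)^{-1/2}$. For $s=1,2$,
\[
\Tr\log T_n(s\eta+\ii g)=\log\det T_n(\eta)+\sum_j\log(s+\ii\mu_j).
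\]
Indeed the exponentials agree, and the branch is found by replacing $g$ with $\tau g$, $0\le\tau\le1$.

Take the real part of $\Tr\log T_n(\tilde a)-\Tr\log T_n(a)$. Lemma \ref{lem:det} and \eqref{eq:VV} give $\sum_j\log(1+3/(1+\mu_j^2))\le CQ$, and so
\begin{equation}\label{eq:mu}
\sum_j\frac1{1+\mu_j^2}\le CQ .
\end{equation}
Next take the imaginary part of $2\Tr\log T_n(a)-\Tr\log T_n(\tilde a)$. With
\[
\gamma(\mu)=\tfrac2\pi\big(2\arctan\mu-\arctan\tfrac\mu2\big),\qquad u=\log|a|,\qquad v=\tfrac2\pi\arg a,
\]
Lemma \ref{lem:det} and \eqref{eq:VV} give
\[
\sum_j\gamma(\mu_j)=n\int\gamma(g/\eta)\,dm+\langle u,v\rangle_n+O(Q).
\]
The terms of order $1/\mu$ in $\gamma$ cancel at infinity, so $|\gamma(\mu)-\sgn\mu|\le C/(1+\mu^2)$. By \eqref{eq:mu} and the identity $(1+g^2/\eta^2)^{-1}=q^2$, we may replace $\gamma$ with $\sgn$ on both sides. By Lemma \ref{lem:reg}(iii) and Sylvester's law of inertia,
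\[
\#\{j:\mu_j<-1\}\le N\le\#\{j:\mu_j<1\},
\]
and by \eqref{eq:mu} at most $CQ$ of the $\mu_j$ lie in $[-1,1]$. We conclude that
\begin{equation}\label{eq:mid}
n-2N=n\int\sgn g\,dm+\langle u,v\rangle_n+O(Q).
\end{equation}

\emph{Step 2: back to the symbol.} Put $r=(|f-g|+\eta)/|a|$. Since $|u'|\le n$, we have $|a(x)|\le e\,|a(x+\frac tn)|$ for $0\le t\le1$. Averaging over such $t$ and using Lemma \ref{lem:reg}(ii), we get $\int|f-g|^2|a|^{-2}dm\le C\|q\|_2^2$. Hence
\begin{equation}\label{eq:r}
n\|r\|_2^2\le CQ .
\end{equation}
Notice that $|\ii f/a-1|\le r$, and that $\frac\pi2(\sgn f-v)$ is the principal argument of $\ii f/a$. Also $r\ge1$ wherever $\sgn f\ne\sgn g$. Therefore
\begin{equation}\label{eq:pt}
\big||f/a|-1\big|\le r,\qquad|\sgn f-v|\le Cr,\qquad|\sgn f-\sgn g|\le2r^2 .
\end{equation}
The last inequality lets us replace $\sgn g$ with $\sgn f$ in \eqref{eq:mid}. The second one, with \eqref{eq:Lam} and \eqref{eq:r}, gives
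\[
\|\Lambda_n\sgn f\|_2\le n\|\sgn f-v\|_2+\|v'\|_2\le C\sqrt{nQ}.
\]
Now write
\[
\langle\log|f|,\sgn f\rangle_n-\langle u,v\rangle_n=\int\log|f/a|\;\Lambda_n\sgn f\,dm+\int(\sgn f-v)\,\Lambda_nu\,dm .
\]
The second integral has modulus at most $C\|r\|_2\|u'\|_2\le CQ$. We split the first one in two parts. Where $|f|\ge|a|/2$ we have $|\log|f/a||\le2r$, so this part is $O(Q)$ by Cauchy--Schwarz. Where $|f|<|a|/2$ we have $r>\frac12$, so $|a|\le C\delta_n$ by Lemma \ref{lem:reg}(iv), and
\[
0<\log|a/f|\le\log(C\delta_n/|f|)\le C\log(1+\delta_n^2/f^2).
\]
Since $\|\Lambda_n\sgn f\|_\infty\le2n$, this part is $O(\kappa)$.

We have proved \eqref{eq:goal} with error $O(Q+\kappa)$. Finally $q\le1$, and \eqref{eq:pt} gives
\[
q|f|\le\eta(1+r)=\eta+q(|f-g|+\eta)\le C\delta_n .
\]
Thus $q^2\le C\log(1+\delta_n^2/f^2)$, and $Q\le C\kappa$.
\end{proof}

To see that the remainder has the right order, let $n$ be odd and $f(x)=\cos kx$. The matrix $T_{kn}(f)$ is similar to $k$ copies of $T_n(\cos x)$, so $N_{kn}(f;0)=k(n-1)/2$. Translation by $\pi/k$ changes the sign of $f$, so $\Xi_{kn}(f;0)=0$. The error in Theorem \ref{th:1} is therefore $k/2$, while $\kappa_{kn}(f;0)=k\,\kappa_n(\cos x;0)\le Ck$.

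\section{Consequences for Real Symbols}

\begin{proof}[Proof of Theorem \ref{th:2}]
Since $\int_\R\log(1+\delta^2/s^2)\,ds=2\pi\delta$, Theorem \ref{th:1} gives
\begin{equation}\label{eq:L1}
\int_\R\big|N_n(f;\lambda)-n\,m\{f<\lambda\}-\Xi_n(f;\lambda)\big|\,d\lambda\le Cn\|\delta_n\|_1 .
\end{equation}
If $|df|$ is the variation measure of $f$ on $\R$, then for almost every $x$
\[
\delta_n(x)\le C\sum_{j\ge1}e^{-\sqrt{j}/2}\,|df|\big([x-\tfrac jn,x+\tfrac jn]\big).
\]
The last factor has mean value $j\Var(f)/(\pi n)$, so $n\|\delta_n\|_1\le C\Var(f)$.

An integration by parts in \eqref{eq:U}, against $\log\frac t{1-t}$, shows that for $\alpha<\beta$
\[
U_F(\alpha,\beta)=U_F(\beta,\alpha)=-\int_\alpha^\beta F'(\lambda)\log\frac{\lambda-\alpha}{\beta-\lambda}\,d\lambda .
\]
By Fubini's theorem, $W_n(f;F)=-\int F'(\lambda)\,\Xi_n(f;\lambda)\,d\lambda$. On the other hand,
\[
\sum_jF(\lambda_j(T_n(f)))-n\int F(f)\,dm=-\int_\R F'(\lambda)\big(N_n(f;\lambda)-n\,m\{f<\lambda\}\big)d\lambda ,
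\]
and the theorem follows from \eqref{eq:L1}.
\end{proof}

Theorem \ref{th:2} also applies in the setting of \cite{W89,Bar}. For complex $f$, the matrix $T_n(|f|^2)-T_n(f)^HT_n(f)$ is positive semidefinite, with trace $\sum\min(|k|,n)|f_k|^2$. So if $|f|^2$ has bounded variation and $G$ is Lipschitz, Weyl's monotonicity theorem gives
\[
\Big|\sum_jG(\sigma_j(T_n(f))^2)-n\int G(|f|^2)\,dm-W_n(|f|^2;G)\Big|\le\|G'\|_\infty\Big(C\Var(|f|^2)+\sum_k|k||f_k|^2\Big).
\]

\begin{proof}[Proof of Corollary \ref{cor:arcs}]
The logarithm in $\Xi_n$ is the constant $\log\frac\lambda{1-\lambda}$, and $\iint_{E^c\times E}\Phi_n=\langle\mathbf 1_E,\mathbf 1_E\rangle_n=\Tr(T-T^2)$. Let $L=\log\frac1{\lambda(1-\lambda)}>1$. Then $|\mathbf 1_E-\lambda|\ge e^{-L}$ and $\delta_n(x)^2\le C\exp(-\frac12\sqrt{n\dist(x,\partial E)})$. Hence
\[
\kappa_n(\mathbf 1_E;\lambda)\le Cr\int_0^\infty\log\big(1+Ce^{2L-\sqrt s/2}\big)ds\le CrL^3 .\qedhere
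\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:an}]
Here constants depend on $f$, which we may take nonconstant. The error vanishes for $\lambda$ outside the range of $f$, so by compactness it is enough to treat $\lambda$ near a given $\lambda_0$. Extend $f$ holomorphically in $z=e^{\ii x}$ to a closed annulus around the unit circle, on whose boundary $f\ne\lambda_0$. Then $f-\lambda=w_\lambda\prod_{j=1}^k(z-z_j)$, where $k$ is fixed and $w_\lambda^{\pm1}$ are holomorphic and uniformly bounded in the annulus. With $\varrho(x)=n^{-1}(1+\sum_j|e^{\ii x}-z_j|^{-1})$ we get
\[
\frac{|f(x+\frac tn)-f(x)|}{|f(x)-\lambda|}\le(1+C|t|\varrho(x))^{k+1}-1 .
\]
Thus $\delta_n/|f-\lambda|\le C(\varrho+\varrho^{k+1})$, and $\kappa_n\le Cn\int\log(1+\varrho^2)\,dm\le C$.

It remains to bound \eqref{eq:Xi}. The contribution of $\log|w_\lambda|$ is bounded by \eqref{eq:Lam}. The function $\sgn(f-\lambda)$ has at most $k$ jumps. So each $\log|e^{\ii x}-z_j|$ contributes a bounded combination of at most $k$ sums of the form
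\[
\sum_{l\ge1}\frac{\min(l,n)}l\,s^l\,\frac{\sin l\alpha}l,\qquad0<s\le1,\quad\alpha\in\R .
\]
These are uniformly bounded by Abel summation, since $s^l\min(l,n)/l$ is nonincreasing in $l$ and the partial sums of $\sum l^{-1}\sin l\alpha$ are uniformly bounded.
\end{proof}

\section{Singular Value Estimation}

In this section constants may depend on the symbol and on the level. We first evaluate Theorem \ref{th:1} for piecewise regular real symbols. Let $U_-$ be the function \eqref{eq:U} for the indicator of $(-\infty,0)$. It is symmetric, it vanishes if $\alpha\beta>0$, and $U_-(\alpha,\beta)=\log(|\alpha|/\beta)$ if $\alpha<0<\beta$.

\begin{lemma}\label{lem:pw}
Let $\Sigma\subset\T$ be finite, and let $w$ be real, Lipschitz and without zeros on each arc of $\T\setminus\Sigma$. Suppose that for each $\xi\in\Sigma$ there are $k_\xi\in\{0,1\}$ and $\beta_\xi^\pm\ne0$ with $w(\xi\pm s)=\beta_\xi^\pm s^{k_\xi}(1+O(s))$ as $s\downarrow0$. Then
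\[
N_n(w;0)=n\,m\{w<0\}+\frac{\log n}{2\pi^2}\sum_{\xi\in\Sigma}U_-(\beta_\xi^-,\beta_\xi^+)+O(1).
\]
\end{lemma}

\begin{proof}
Near a point with $k_\xi=0$, $|w|$ is bounded below and $\delta_n(\xi+s)^2\le Cn^{-2}+Ce^{-\sqrt{n|s|}/2}$. Near a point with $k_\xi=1$, we have $\delta_n(\xi+s)/|w(\xi+s)|\le C/(n|s|)$. Elsewhere $\delta_n/|w|\le C/n$. So $\kappa_n(w;0)=O(1)$.

We have $\log|w|\in L^1$ and $\Phi_n(s)\le C/s^2$ for $|s|\le\pi$. Fix a small $s_0>0$. Up to $O(1)$, the only pairs contributing to $\Xi_n(w;0)$ are $x=\xi\mp s$, $y=\xi\pm t$ with $s,t>0$ and $s+t<s_0$, where $\xi$ is a sign change. For these,
\[
\log\frac{|w(x)|}{w(y)}=U_-(\beta_\xi^-,\beta_\xi^+)+k_\xi\log\frac st+O(s+t).
\]
Against $\Phi_n(s+t)$, the second term integrates to zero by symmetry, and the third to $O(1)$. The first is multiplied by $\frac1{4\pi^2}\int_0^{s_0}s\,\Phi_n(s)\,ds=\frac{\log n}{2\pi^2}+O(1)$. Now apply Theorem \ref{th:1}.
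\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
For a Hermitian $2\times2$ matrix function $b$, let $\nu_n(b)$ be the negative index of the form $\int p^Hbp\,dm$ on $\mathcal P_n\oplus\mathcal P_n$. Put
\[
h=\begin{bmatrix}-\lambda&f\\\overline f&-\lambda\end{bmatrix}.
\]
The matrix $h(x)$ has eigenvalues $-\lambda\pm|f(x)|$, and the form of $h$ has eigenvalues $-\lambda\pm\sigma_j(T_n(f))$. So $\nu_n(h)=n+\#\{j:\sigma_j(T_n(f))<\lambda\}$. We shall enclose a polynomial congruence of $h$ between two diagonal symbols covered by Lemma \ref{lem:pw}.

Call an invertible matrix $Y=[y_1\ y_2]$ \emph{adapted} to an invertible matrix $h(x)$ if the numbers $y_1^Hh(x)y_1$ and $y_2^Hh(x)y_2$ have the signs of the two eigenvalues of $h(x)$, in some order. The ordered pair of signs is its \emph{pattern}. The set $\Sigma=\Gamma\cup\{|f|=\lambda\}$ is finite. We may assume it is nonempty, by adding a point to $\Gamma$.

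\emph{Step 1: local choices.} For each $\xi\in\Sigma$ we choose a constant matrix $Y_\xi$ that is adapted to $h$ in a punctured neighbourhood of $\xi$. There are three cases.

(A) Suppose $\xi\notin\Gamma$. Let $y_1,y_2$ be unit eigenvectors of $h(\xi)$ for the eigenvalues $-2\lambda$ and $0$. Then $y_2^Hh'(\xi)y_2=|f|'(\xi)=:\beta\ne0$, so $y_2^Hhy_2$ has the sign of $|f|-\lambda$ near $\xi$.

(B) Suppose $\xi\in\Gamma$ and the segment $z_\xi([0,1])$ misses the circle $|z|=\lambda$. If it lies inside, take $Y_\xi=I$. If it lies outside, choose $|\zeta|=1$ with $\re(\overline\zeta z_\xi)>\lambda$ on $[0,1]$, and take $y_1=(-\zeta,1)^T$, $y_2=(\zeta,1)^T$. In both cases $Y_\xi$ is adapted to $h(\xi-)$ and $h(\xi+)$ with the same pattern, and $U_F(f(\xi-),f(\xi+))=0$.

(C) Suppose $\xi\in\Gamma$ and the segment meets the circle. Put $h_t=(1-t)h(\xi-)+th(\xi+)$. The real quadratic $\det h_t=\lambda^2-|z_\xi(t)|^2$ has a simple real zero, hence two distinct real zeros $t_1,t_2\notin\{0,1\}$. Choose $0\ne y_i\in\ker h_{t_i}$. These vectors are independent, because $h_1-h_0$ is invertible. The affine function $y_1^Hh_ty_2$ vanishes at $t_1$ and $t_2$, hence identically. So
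\[
Y_\xi^Hh_tY_\xi=\diag(l_1(t),l_2(t)),
\]
with $l_i$ real, affine and nonzero at $t=0,1$. By the law of inertia, $Y_\xi$ is adapted to $h(\xi\pm)$, and exactly $1+F(z_\xi(t))$ of the numbers $l_i(t)$ are negative. Inserting this in \eqref{eq:U}, we get
\begin{equation}\label{eq:UU}
U_-(l_1(0),l_1(1))+U_-(l_2(0),l_2(1))=U_F(f(\xi-),f(\xi+)).
\end{equation}

\emph{Step 2: a global choice.} Go once around $\T$, ordering the columns of each $Y_\xi$ so that the pattern just before $\xi$ equals the pattern just after the preceding point of $\Sigma$. On returning to the first point, we need its columns either in the original order or interchanged. In the second case, a second turn with all columns interchanged closes up, and we replace $f$ with $f(2\,\cdot)$. This is harmless: $T_{2n}(f(2\,\cdot))$ is permutation similar to $T_n(f)\oplus T_n(f)$, and every jump is repeated twice. So we may assume that the patterns agree at the two ends of every arc of $\T\setminus\Sigma$.

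On such an arc, $h=S^H\diag(-1,\pm1)S$ with $S$ continuous and invertible. The matrices adapted to $\diag(-1,\pm1)$ with a given pattern form an open connected set. Indeed, it is either $GL_2(\mathbb C)$ or the product of the cones $\{|z_1|>|z_2|\}$ and $\{|z_1|<|z_2|\}$. We can therefore join the $Y_\xi$ by a continuous invertible matrix function, constant near each $\xi$ and adapted to $h$ outside $\Sigma$. After a mollification it is smooth.

Approximate this function in $C^1$ by a matrix trigonometric polynomial $Y$, corrected by interpolation so that $Y(\xi)=Y_\xi$ on $\Sigma$. Put $b=Y^HhY$. If the approximation is close enough, $Y$ is invertible, and it is adapted to $h$ outside $\Sigma$. Away from the points of type (A), this follows by compactness. At such a point, with the columns numbered as in Step 1, we have $b_{22}(\xi)=0$ and $b_{22}'(\xi)=\beta$, and $b_{22}'$ keeps its sign in a fixed neighbourhood.

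Let $k$ be the degree of $Y$. The maps $p\mapsto e_kYp$ and $p\mapsto p$ both embed $\mathcal P_n\oplus\mathcal P_n$ in $\mathcal P_{n+2k}\oplus\mathcal P_{n+2k}$ with codimension $4k$. So $\nu_n(b)$ and $\nu_n(h)$ both lie between $\nu_{n+2k}(h)-4k$ and $\nu_{n+2k}(h)$, and
\begin{equation}\label{eq:cong}
|\nu_n(b)-\nu_n(h)|\le4k .
\end{equation}

\emph{Step 3: diagonal bounds.} We construct $\Delta^\pm=\diag(w_1^\pm,w_2^\pm)$ with $\Delta^-\le b\le\Delta^+$ and $\sgn w_i^\pm=\sgn b_{ii}$. For every $\tau>0$,
\begin{equation}\label{eq:tau}
\diag\big(b_{11}-\tau,\ b_{22}-|b_{12}|^2/\tau\big)\le b\le\diag\big(b_{11}+\tau,\ b_{22}+|b_{12}|^2/\tau\big).
\end{equation}
On a small arc around a point of type (A), we use \eqref{eq:tau} with $\tau=\lambda$. There $b_{11}(\xi)=-2\lambda$ and $b_{12}(\xi)=0$, so $w_1^\pm<0$ and $w_2^\pm(\xi+s)=\beta s+O(s^2)$. On a small arc around a point of type (C), we put $w_i^\pm=b_{ii}\pm|b_{12}|$. Its one-sided limits at $\xi$ are $l_i(0)$ and $l_i(1)$.

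On each remaining closed arc the pattern is constant, and $b$ ranges in a compact set of invertible matrices with that pattern. If the pattern is $(-,-)$, then $b$ is negative definite, and we take negative multiples of $I$. If $b_{11}<0<b_{22}$, we use \eqref{eq:tau} with a small $\tau$ for $\Delta^+$ and a large $\tau$ for $\Delta^-$. The pattern $(+,-)$ is symmetric.

The four functions $w_i^\pm$ satisfy the hypotheses of Lemma \ref{lem:pw}. They do not change sign at the junctions of the arcs or at the points of type (B). The points of type (A) contribute $U_-(-\beta,\beta)=0$, and those of type (C) contribute \eqref{eq:UU}. Since $Y$ is adapted, $m\{w_1^\pm<0\}+m\{w_2^\pm<0\}=1+m\{|f|<\lambda\}$. Thus, for both signs,
\[
\nu_n(\Delta^\pm)=n+n\,m\{|f|<\lambda\}+\frac{\log n}{2\pi^2}\sum_{\xi\in\Gamma}U_F(f(\xi-),f(\xi+))+O(1).
\]
The inequalities $\nu_n(\Delta^+)\le\nu_n(b)\le\nu_n(\Delta^-)$ and \eqref{eq:cong} finish the proof.
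\end{proof}

\section{Conclusions and Future Works}

Theorem \ref{th:1} reduces eigenvalue counting for a real $L^2$ symbol to the evaluation of two explicit integrals, and so supplies the estimate for indicator test functions asked for in \cite{Bar} in the Hermitian case. It is most informative when the symbol crosses the level a limited number of times. For very oscillatory symbols, $\kappa_n$ can exceed $|\Xi_n|$. We have not computed the absolute constants, and we do not expect the power of the logarithm in Corollary \ref{cor:arcs} to be optimal.

For the singular values of complex symbols, our counting formula is restricted to piecewise $C^2$ symbols and regular levels. We do not know whether Theorem \ref{th:2} holds for the singular values of every complex symbol of bounded variation, with $U_F$ computed from $z\mapsto F(|z|)$. The obstacle for our method is that Theorem \ref{th:sz} has no equally simple form for matrix symbols.

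\end{document}
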